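\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myrule}{Rule}
\newenvironment{proof}{\par\noindent{\bf Proof: }}
  {\nopagebreak\hfill\rule{1ex}{0.8em}\medskip}

\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\sss}{\{-1,0,+1\}}
\newcommand{\pp}{\ensuremath{\mathrm{PP}}}
\newcommand{\cpp}{\ensuremath{\mathrm{CPP}}}
\newcommand{\bcpp}{\ensuremath{\mathrm{BCPP}}}
\newcommand{\bpppath}{\ensuremath{\mathrm{BPP}_{\mathrm{path}}}}
\newcommand{\pnplog}{\ensuremath{\mathrm{P}^{\mathrm{NP}[O(\log n)]}}}
\newcommand{\Prm}{\Pr\nolimits_m}
\newcommand{\limm}{\lim_{m\to\infty}}

\begin{document}

\title{A Simpler Proof of the Completeness Theorems\\
for Stock Market Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
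\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Aspnes, Fischer,
Fischer, Kao, and Kumar on the complexity of market prediction.  In
their model with $n$ passive strategies, each present independently
with probability $1/2$, predicting a price rise from an $n$-day history
is complete for \bcpp{} (as a promise problem) in the bounded version
and for $\cpp=\pp$ in the unbounded version, under either of two price
rules.  We obtain all four statements from one construction, which
spends two days of unchanged price on each gate of a circuit.  Its
correctness comes down to the uniqueness of binary notation.  A small
change shows that both problems stay complete when the whole price
history is constant.  We also give brief proofs of two companion
results: the inclusion $\pnplog\subseteq\bcpp$, and the approximation
scheme for fixed-increment markets with a fixed, efficiently computable
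distribution on finitely many strategies, in the limit of many traders.
\end{abstract}

\section{Introduction}

Whether past prices help to predict future ones is among the oldest
questions in finance.  In 2000, Aspnes, Fischer, Fischer, Kao, and
Kumar \cite{AFFKK} showed that in a simple agent-based market, a price
history can carry information that is computationally hard to extract.
Their main result \cite[Theorems 16 and 17]{AFFKK} concerns markets
with many passive strategies, each present independently with
probability $1/2$.  It says that {\it bounded} market prediction is
complete for a class \bcpp{}, and {\it unbounded} market prediction for
a class $\cpp=\pp$, whether the price moves by a fixed increment or in
proportion to the net demand.  Maymin \cite{Maymin} later related market
efficiency to NP-completeness in a different setting.  We know of no
proof of the completeness theorems other than the original one.

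That proof works in stages.  It amplifies a probabilistic machine by a
Chernoff bound, and then writes the gates of the corresponding circuit
as strict inequalities, which suit the fixed increment rule.  For the
proportional rule, a second reduction turns the inequalities into
equations.  This reduction must preserve the number of solutions, so it
uses one family of slack variables to count each surplus in unary and
another to keep the first family sorted.  The size of the system grows
quadratically.

We reprove both theorems in full (Theorems~\ref{thm-bounded} and
\ref{thm-unbounded}) without passing through inequalities.  On a day
when the price does not move, the two rules reveal the same fact,
namely, that buyers and sellers are equal in number.  Two such days can
express
\[
a+b=s+c+c' \qquad\mbox{and}\qquad c=c'.
\]
These equations force $c$ and $s$ to be the binary digits of $a+b$, and
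so they evaluate a gate.  Hence a single market serves both rules, the
second reduction disappears, and the numbers of strategies and days are
linear in the size of the circuit.  The Chernoff bound is also
unnecessary, because conditioning $k$ runs of a machine to agree raises
its odds of acceptance exactly to the $k$-th power.  The only outside
result in this proof is the textbook simulation of machines by circuits,
which \cite{AFFKK} uses as well.  A variant of the construction needs no
past price movement at all (Corollary~\ref{cor-flat}).

Both devices have appeared in other contexts.  Groth, Ostrovsky, and
Sahai \cite{GOS} check a NAND gate by testing whether an affine form in
its wires lies in $\{0,1\}$, and Danezis, Fournet, Groth, and Kohlweiss
\cite{DFGK} treat other two-input gates in the same way.  Our equations
are such a test, with the coefficient $2$ split between two traders.
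Amplification by conditioning on agreement is used by Yakary{\i}lmaz and
Say \cite[Appendix C]{YS} for automata with postselection.  Our
contribution is to use these devices, together with days of unchanged
price, in place of the chain of reductions in \cite{AFFKK}.

Two companion results of \cite{AFFKK} are not needed for the
completeness theorems, but we prove them briefly for context.  The first
says that prediction is easy under the fixed increment rule in the limit
where many traders choose independently from a fixed set of strategies,
provided that the strategies and their probabilities are efficiently
computable (Theorem~\ref{thm-easy}).  Here a finiteness argument
replaces the algorithm for log-concave integration.  The second is the
inclusion $\pnplog\subseteq\bcpp$ (Theorem~\ref{thm-pnplog}), for which
we only condense the original argument.  The class \bcpp{} is now usually
called PostBPP.  It equals \bpppath{} \cite[Appendix B]{BDOT}, for which
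Han, Hemaspaandra, and Thierauf \cite{HHT} had already proved this
inclusion.

Section~\ref{sec-model} recalls the model, Section~\ref{sec-predict}
contains the proofs, and Section~\ref{sec-future} raises two questions.
A reader interested only in the completeness theorems can skip
Sections~\ref{sec-easy} and \ref{sec-remarks}.

\section{The Market Model}\label{sec-model}

We work in the arbitrary-strategies (AS) model of \cite{AFFKK}.  It has
one stock, an initial price $P_0$, a price unit $\alpha>0$, and $h$
strategies.

\begin{myrule}{\bf (Population)}\rm\
A random vector $X=(X_1,\ldots,X_h)$ is drawn once, before trading
begins.  Its entry $X_i$ counts the traders who follow strategy $i$.
\end{myrule}

\begin{myrule}{\bf (Orders)}\rm\
On day $t\geq1$, strategy $i$ issues an order $S^i_t\in\sss$, meaning
sell one share, hold, or buy one share.  The order is a function of
$P_0,\ldots,P_{t-1}$.  The strategy is {\it passive} if its orders depend
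only on $t$.  We write $S_t=(S^1_t,\ldots,S^h_t)$.
\end{myrule}

\begin{myrule}{\bf (Prices)}\rm\
The {\it move} $d_t=(P_t-P_{t-1})/\alpha$ is
\begin{equation}\label{eq-move}
d_t=\begin{cases}
\sgn(S_t\cdot X) & \mbox{under the {\it fixed increment} (FI) rule,}\\
S_t\cdot X & \mbox{under the {\it proportional increment} (PI) rule.}
\end{cases}
\end{equation}
\end{myrule}

\section{Predicting the Market}\label{sec-predict}

A predictor knows the strategies, the price rule, and the distribution
of $X$, but does not see $X$.  Given a price history, which we represent
by its moves, the predictor must estimate the conditional probability
that the next move is positive.

\subsection{Price Histories as Linear Constraints}

A history determines the order vector $S_t$ of each of its days.  By
induction on the days, a population $X$ produces the history if and only
if it satisfies Equation~\ref{eq-move} on each of them.  We call such a
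population {\it consistent}.

For $0$-$1$ populations, two kinds of constraint can be imposed without
knowing the price rule.  Call an equation {\it basic} if it has the form
$\sigma\cdot X=0$ with $\sigma\in\sss^h$, or the form $X_i=1$.

\begin{lemma}\label{lem-day}
For each basic equation there are an order vector and a move such that,
under both FI and PI, a vector $X\in\{0,1\}^h$ satisfies
Equation~\ref{eq-move} if and only if it satisfies the basic equation.
\end{lemma}
\begin{proof}
For $\sigma\cdot X=0$, take orders $\sigma$ and move $0$.  For $X_i=1$,
let strategy $i$ buy while all others hold, and take move $1$.
\end{proof}

\subsection{An Easy Case: A Fixed Set of Strategies}\label{sec-easy}

In this section only, we assume the following.
\begin{itemize}
\item The market uses the FI rule.
\item The $h$ strategies are fixed, and $S_t$ is computable from the
history in time polynomial in $t$.
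\item There are $m$ traders, each of whom independently picks strategy
$i$ with a fixed probability $p_i>0$.  We write $\Prm$ for the resulting
probabilities and $p=(p_1,\ldots,p_h)$.
\item Each $p_i$ is computable to within $\delta$ in time polynomial in
$1/\delta$, as holds for rational $p_i$.
\end{itemize}
These are the assumptions of \cite[Theorem 5]{AFFKK}.  The last one is
implicit there, since that algorithm evaluates a density defined by $p$.
As in that theorem, $h$ and $p$ are constants; the degree of our running
time depends on them.

\begin{theorem}\label{thm-easy}
Under these assumptions, there is a deterministic algorithm that, given
$\epsilon\in(0,1)$ and a history with
$\limm\Prm[P_0,\ldots,P_{t-1}]>0$, computes
$\limm\Prm[P_t>P_{t-1}\mid P_0,\ldots,P_{t-1}]$ with relative error at
most $\epsilon$ in time polynomial in $t$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
For a set $E\subseteq\sss^h\times\sss$, let
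\[
\lambda(E)=\limm\Prm[\,\sgn(\sigma\cdot X)=d
\mbox{ for all }(\sigma,d)\in E\,].
\]
We want $\lambda(E\cup\{(S_t,1)\})/\lambda(E)$ for
$E=\{(S_j,d_j):1\leq j<t\}$.  However long the history is, there are
only constantly many sets $E$.  So the algorithm can store which values
$\lambda(E)$ vanish, and all the others exceed a positive constant.  It
therefore suffices to show that each of these finitely many limits
exists and is computable to within $O(\delta)$ in time polynomial in
$1/\delta$.

If $\sigma=0$ or $\sigma\cdot p\neq0$, then
$\sgn(\sigma\cdot X)=\sgn(\sigma\cdot p)$ with probability tending to
$1$, by the law of large numbers.  A pair with such a $\sigma$ either
forces $\lambda(E)=0$ or can be dropped.  For the remaining $\sigma$,
the central limit theorem shows that the variables
$\sigma\cdot X/\sqrt m$ converge jointly in distribution to centered
Gaussians with covariances $\sum_i p_i\sigma_i\sigma'_i$.  These are
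distributed as the variables $\sigma\cdot Z$, where the
$Z_i\sim N(0,p_i)$ are independent.  Each $\sigma\cdot Z$ is almost
surely nonzero, so $\lambda(E)$ exists and is either $0$ or
$\Pr[Z\in K]$ for a fixed polyhedral cone $K$ defined by some of the
vectors $\sigma$.

Approximate $\Pr[Z\in K]$ by a Riemann sum of mesh $\delta^{h+1}$ over
the cube $[-1/\delta,1/\delta]^h$.  The sum has polynomially many terms.
The mass outside the cube is $O(\delta^2)$, as is the volume of the
cells that meet the boundary of $K$.  Since the density of $Z$ is bounded
and Lipschitz, the total error is
$O(\delta^2)+O(\delta^{h+1}\delta^{-h})=O(\delta)$.
\end{proof}

\subsection{A Hard Case: Many Strategies}\label{sec-hard}

From now on $h=n$, and $X$ is uniform on $\{0,1\}^n$.  An {\it instance}
consists of $n$ passive strategies, specified by their orders on days
$1,\ldots,n+1$, and a history $d_1,\ldots,d_n$.  (Later orders are
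irrelevant, and may be chosen to make the strategies distinct.)  Let $q$
be the probability of a rise on day $n+1$ conditioned on the history.
Thus $q$ is the fraction of consistent populations that produce a rise.
The two problems of \cite{AFFKK} are as follows.
\begin{itemize}
\item {\it Bounded market prediction:} given the promise that $q>2/3$ or
$q<1/3$, decide which holds.
\item {\it Unbounded market prediction:} decide whether $q>1/2$.
\end{itemize}
A history of probability zero violates the promise of the first problem,
and we count it as a no-instance of the second.  Our hardness proofs do
not rely on such histories.

\subsubsection{One Reduction from Circuits to Markets}

Our circuits consist of NOT gates and two-input AND gates.  A {\it wire}
is an input of the circuit or the output of a gate.  The two wires that
enter an AND gate are assumed to be different, since otherwise the gate
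can be removed.

\begin{lemma}\label{lem-circuit}
Given a circuit with $\ell\geq1$ inputs, $g$ gates, and designated wires
$v$ and $w$, one can construct in polynomial time an instance with
$n=\ell+3g+1$ such that, under both FI and PI:
\begin{enumerate}
\item The consistent populations are in bijection with the inputs
$r\in\{0,1\}^\ell$ that have $v(r)=1$.
\item The population corresponding to $r$ produces a rise on day $n+1$
if and only if $w(r)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $n$ population variables are the inputs $r_1,\ldots,r_\ell$, a
variable $u$, and three new variables $s,c,c'$ for each gate.  Represent
the output of an AND gate by its $c$, and the output of a NOT gate by
its $s$.  Impose $u=1$, and for each gate impose
\begin{equation}\label{eq-gate}
a+b-s-c-c'=0,\qquad c-c'=0.
\end{equation}
For an AND gate, $a$ and $b$ are the two incoming wires.  For a NOT gate,
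$a$ is the incoming wire and $b=u$.

These equations say that $c'=c$ and $a+b=2c+s$.  By the uniqueness of
binary notation, for any bits $a,b$ they have exactly one $0$-$1$
solution, namely $c=c'=a\wedge b$ and $s=a\oplus b$.  In particular,
$s=\neg a$ when $b=1$.  Taking the gates in topological order, we see
that each $r$ extends to exactly one solution of the system, and that in
this solution every wire has its correct value.  Finally impose $v=1$.

We now have $2g+2\leq n$ basic equations.  Pad them to $n$ with copies
of $0=0$, and turn each into a day by Lemma~\ref{lem-day}.  On day $n+1$,
let the strategy of $w$ buy while all others hold.
\end{proof}

\subsubsection{Conditional Probability Classes}

A {\it noncommittal machine} \cite{AFFKK} is a deterministic
polynomial-time machine that reads an input $x$ and a random string of a
fixed positive polynomial length, and then accepts, rejects, or
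abstains.  Let $A=A(x)$ and $R=R(x)$ count the random strings on which
it accepts and rejects, respectively.

\begin{definition}\label{def-classes}\rm
A language $L$ is in \cpp{} if some noncommittal machine has $A>R$
exactly when $x\in L$.  It is in \bcpp{} if, for some noncommittal
machine and some constant $\epsilon>0$, we always have $A+R>0$, and
\[
x\in L\ \Rightarrow\ A\geq(\tfrac12+\epsilon)(A+R),\qquad
x\notin L\ \Rightarrow\ R\geq(\tfrac12+\epsilon)(A+R).
\]
\end{definition}

Clearly $\bcpp\subseteq\cpp$.  The class \pp{} is defined like \cpp{},
but with machines that never abstain.  As observed in \cite{AFFKK},
answering by a fair coin instead of abstaining preserves the sign of
$A-R$, so $\cpp=\pp$.

Hardness refers to polynomial-time many-one reductions.  Bounded market
prediction is a promise problem, and its membership in \bcpp{} means
that the conditions of Definition~\ref{def-classes} hold on all inputs
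that satisfy the promise.  This is also the sense in which \cite{AFFKK}
proves membership.

We use the standard simulation of machines by circuits
\cite[Chapter 6]{AB}: for a fixed deterministic polynomial-time machine,
given $x$ and a length $\ell\geq1$ polynomial in $|x|$, one can build in
polynomial time a circuit that maps each $r\in\{0,1\}^\ell$ to the output
bits of the machine on $(x,r)$.

\subsubsection{Completeness of Bounded Market Prediction}

\begin{theorem}\label{thm-bounded}
Under each of the FI and PI rules, bounded market prediction is
\bcpp-complete.
\end{theorem}
\begin{proof}
For membership, use the random string as the population $X$.  Abstain if
$X$ violates Equation~\ref{eq-move} on some day of the history.
Otherwise accept if $S_{n+1}\cdot X>0$, and reject if not.  Then
$A/(A+R)=q$, so $\epsilon=1/6$ works.

For hardness, let a machine $M$ and a constant $\epsilon$ witness
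$L\in\bcpp$.  Let $k=\lceil1/\epsilon\rceil$, so that
$(1+2\epsilon)^k\geq3$.  Given $x$, build a circuit that runs $M$ on $x$
with $k$ separate random strings.  Let wire $v$ indicate that the runs
all accept or all reject, and let wire $w$ indicate that they all
accept.  Lemma~\ref{lem-circuit} yields an instance with $A^k+R^k>0$
consistent populations and
\begin{equation}\label{eq-odds}
q=\frac{A^k}{A^k+R^k}.
\end{equation}
If $x\in L$, then $A-R\geq2\epsilon(A+R)$, so $A\geq(1+2\epsilon)R$.
Hence $A^k\geq3R^k$ and $q\geq3/4$.  Symmetrically, $q\leq1/4$ if
$x\notin L$.
\end{proof}

\subsubsection{Completeness of Unbounded Market Prediction}

\begin{theorem}\label{thm-unbounded}
Under each of the FI and PI rules, unbounded market prediction is
complete for $\cpp=\pp$.
\end{theorem}
\begin{proof}
The machine in the preceding membership proof has $A>R$ exactly on the
yes-instances.  For hardness, apply the preceding reduction with $k=1$
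to a \pp{} machine.  It never abstains, so $A+R>0$, and by
Equation~\ref{eq-odds} we have $q>1/2$ if and only if $A>R$.
\end{proof}

\subsubsection{Remarks on the Hard Case}\label{sec-remarks}

The proof of the completeness theorems is now finished.  The histories
that it produces contain just two price changes, and even these can be
removed.

\begin{corollary}\label{cor-flat}
Theorems~\ref{thm-bounded} and \ref{thm-unbounded} remain true for
instances in which $P_0=P_1=\cdots=P_n$ and at most five strategies
trade on each day.
\end{corollary}
\begin{proof}
Give the circuit two unused inputs, and let $\ell$ count these too.  In
the proof of Lemma~\ref{lem-circuit}, replace $u=1$ by the equations
$r_i+\bar r_i-u=0$, with a new variable $\bar r_i$ for each input, and
replace $v=1$ by $v-u=0$.  This gives $\ell+2g+1$ homogeneous equations,
each with at most five terms, in $2\ell+3g+1$ variables.  Pad them as
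before.

The solutions with $u=1$ are the old ones, each repeated four times.  If
$u=0$, then every $r_i$ and $\bar r_i$ is $0$, and by
Equation~\ref{eq-gate} so is every other variable.  This adds one
solution, which produces no rise.  So if $U$ consistent populations
produced a rise before and $V$ did not, the new counts are $4U$ and
$4V+1$.  Since $U$ and $V$ are integers, this change preserves each of
the relations $U>2V$, $V>2U$, $U>V$, and $U\leq V$.
\end{proof}

The next theorem relates bounded prediction to a more familiar class.
Its proof is the weighting argument of \cite[Theorem 14]{AFFKK}, with
the oracle answers read as one binary number.

\begin{theorem}\label{thm-pnplog}
$\pnplog\subseteq\bcpp$.
\end{theorem}
\begin{proof}
We may assume that the oracle machine runs in polynomial time and asks
exactly $k=O(\log|x|)$ SAT queries, whatever answers it receives.  A
{\it guess} is an $N$-bit string, with $N$ polynomial in $|x|$, that
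consists of an answer string $z\in\{0,1\}^k$ and one truth assignment
for each query.  The guess is {\it valid} if, in the run with answers $z$,
every query answered yes is satisfied by its assignment.  Read $z$ as an
integer, with yes as $1$ and the first answer most significant.  The true
answer string $z^*$ occurs in some valid guess.  Every valid guess has
$z\leq z^*$, because its first wrong answer can only be a no.

Draw a guess and $(N+1)2^k$ extra bits.  Abstain unless the guess is
valid and all extra bits after the first $(N+1)z$ are $0$.  Otherwise
return the verdict of the run with answers $z$.  At least $2^{(N+1)z^*}$
non-abstaining random strings have $z=z^*$, and at most
$2^N2^{(N+1)(z^*-1)}=\frac12\,2^{(N+1)z^*}$ have $z\neq z^*$.  Hence at
least two thirds of the non-abstaining strings give the correct verdict.
\end{proof}

The discussion in \cite{AFFKK} also asserts that a solution to bounded
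prediction within the polynomial-time hierarchy would collapse the
hierarchy.  That assertion is not part of the completeness theorem, and
we do not make it.  In fact $\bcpp=\bpppath$ lies in
$\mathrm{BPP}^{\mathrm{NP}}$ \cite{HHT}, which is inside the hierarchy.

\section{Future Research Directions}\label{sec-future}

Corollary~\ref{cor-flat} shows that the difficulty of prediction can
reside entirely in the strategies, with nothing visible in the price
graph.  Those strategies are tailored to a circuit, however.  It would be
interesting to know whether Equation~\ref{eq-gate} can be enforced by a
natural family, such as momentum and contrarian strategies with varying
memory sizes.

Theorem~\ref{thm-easy} keeps the number of strategies fixed, whereas in
the hard case there are about as many strategies as traders.  One may
also ask how the complexity of prediction changes between these
extremes, as the number of traders per strategy grows.

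\end{document}
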